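# A SHORT CONVERGENCE PROOF FOR A PRIMAL-DUAL SPLITTING ALGORITHM FOR SYSTEMS OF MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Nagy introduced a splitting algorithm for systems of monotone inclusions with a monotone and Lipschitz continuous coupling in Hilbert spaces. Assuming that a primal-dual solution exists, that the errors are absolutely summable and that the step sizes stay in a prescribed interval, they proved square summability of the residuals, weak convergence and, under uniform monotonicity, strong convergence. We give a direct proof of the whole theorem under the same hypotheses. A single inequality both controls the iterates and shows that their weak cluster points are solutions, so no theorem on the maximality of a sum is needed. The errors are absorbed by the triangle inequality. The only results quoted are Minty's theorem, which makes the algorithm well defined, and the weak sequential compactness of closed balls.

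*Mathematics Subject Classification*: 47H05, 65K05, 90C25.

*Key words and phrases*: Coupled systems, Forward-backward-forward algorithm, Minty solution, Monotone inclusion, Summable errors.

## 1. Introduction and Problem Formulation

Many primal-dual splitting methods arise from running Tseng's forward-backward-forward algorithm [14] in a product space (see [2, 4, 7]). The method of Boţ, Csetnek and Nagy is of this kind. Its convergence theorem [2, Theorem 3.1] was obtained by reduction to a result of Briceño-Arias and Combettes [4, Theorem 2.5]. The proof of that result draws on the sum theorem for maximally monotone operators, the closedness of their graphs, quasi-Fejér sequences and demiregularity.

Other analyses of Tseng's algorithm are available. Svaiter [13] derives weak convergence with summable errors from a theory of approximate resolvents that builds on [12]. Giselsson [8] and Bùi and Combettes [5] use resolvents with nonlinear kernels. Le, Tran, Pham and Vo [9] give a brief direct argument for exact iterations with constant step size. In each of these works, cluster points are identified as solutions through the maximal monotonicity of a sum, which is either assumed or quoted.

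Our aim is a complete proof of [2, Theorem 3.1] that does without this input and treats the errors in one pass. It rests on two observations.

- Tseng's inequality for one iteration started at $\boldsymbol x$ remains valid when the reference point $\boldsymbol z$ is only a solution in Minty's weak sense. Choosing $\boldsymbol x=\boldsymbol z$ in it shows that $\boldsymbol z$ is a true solution.
- Collect the current deviation from $\boldsymbol z$ and all past residuals, suitably scaled, in one vector. An exact iteration does not increase its norm, so an inexact one increases it by at most the size of the error.

The remaining ingredients are known. The one-step inequality is due to Tseng [14], and we write it in the form used by Solodov and Svaiter [12] (see also [13, Lemma 2.9]). Comparing each inexact step with an exact one follows [4]. The weak formulation goes back to Minty [10], and the uniqueness argument for cluster points to Opial [11]. The closest antecedent of the first observation known to us is the strict separation property in [8, Theorem 1], although the convergence proof there still uses the sum theorem (see [8, Proposition 6]).

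We work with the problem posed in [2].

**Problem 1.1.** Let $m\ge1$, let $\mathcal H_1,\dots,\mathcal H_m,\mathcal G_1,\dots,\mathcal G_m$ be real Hilbert spaces, and put $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ and $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$. For $i=1,\dots,m$, suppose that

- $A_i:\mathcal G_i\to2^{\mathcal G_i}$ is maximally monotone;
- $C_i:\mathcal G_i\to2^{\mathcal G_i}$ is monotone and $C_i^{-1}:\mathcal G_i\to\mathcal G_i$ is $\nu_i$-Lipschitz continuous, where $\nu_i\ge0$;
- $L_i:\mathcal H_i\to\mathcal G_i$ is linear and continuous;
- $B_i:\mathcal H\to\mathcal H_i$ is $\mu_i$-Lipschitz continuous, where $\mu_i>0$.

Suppose also that $B=(B_1,\dots,B_m):\mathcal H\to\mathcal H$ is monotone. The task is to find a *primal-dual solution*, that is, a pair $(\overline x,\overline v)\in\mathcal H\times\mathcal G$ with

$$0=L_i^*\overline v_i+B_i\overline x\quad\text{and}\quad\overline v_i\in(A_i\,\Box\,C_i)(L_i\overline x_i),\qquad i=1,\dots,m.\tag{1.1}$$

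For such a pair, $\overline x$ solves the primal system

$$0\in L_i^*(A_i\,\Box\,C_i)(L_i\overline x_i)+B_i\overline x,\qquad i=1,\dots,m,$$

and $\overline v$ solves the dual system [2, (1.3)].

Section 2 fixes the notation and states the two facts we quote. Section 3 contains the algorithm, the theorem and its proof. Section 4 compares the proof with earlier ones and records what else it yields.

## 2. Notations and Preliminaries

Inner products are written $\langle\cdot|\cdot\rangle$, and a product of Hilbert spaces carries the sum of the inner products of its factors. We write $\rightharpoonup$ for weak and $\to$ for strong convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence.

Let $M$ be a set-valued operator on a real Hilbert space, with graph $\operatorname{gra}M$ and set of zeros $\operatorname{zer}M$. It is *monotone* if $\langle x-x'|u-u'\rangle\ge0$ whenever $(x,u),(x',u')\in\operatorname{gra}M$, and *maximally monotone* if, in addition, it has no proper monotone extension. Both properties pass to $M^{-1}$, by symmetry of the definition. The *resolvent* of $M$ is $J_M=(\mathrm{Id}+M)^{-1}$, and $M\,\Box\,N=(M^{-1}+N^{-1})^{-1}$ is the *parallel sum*.

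A *modulus* is an increasing function $\phi:[0,+\infty[\,\to[0,+\infty]$ that vanishes only at $0$. Since $s\ge\eta>0$ gives $\phi(s)\ge\phi(\eta)>0$, we have

$$\phi(s_n)\to0\quad\Longrightarrow\quad s_n\to0.\tag{2.1}$$

The operator $M$ is *uniformly monotone* if, for some modulus $\phi$, one has $\langle x-x'|u-u'\rangle\ge\phi(\|x-x'\|)$ whenever $(x,u),(x',u')\in\operatorname{gra}M$.

We use two standard facts (see [1]).

**(F1)** (Minty [10]) If $M$ is maximally monotone and $\gamma>0$, then $J_{\gamma M}$ is single-valued, defined everywhere and nonexpansive, that is, $1$-Lipschitz continuous.

**(F2)** Every bounded sequence in a Hilbert space has a weak cluster point. Consequently, a bounded sequence with only one weak cluster point converges weakly to it.

## 3. The Primal-dual Splitting Algorithm

We first recall the iteration from [2].

**Algorithm 3.1.** For $i=1,\dots,m$, take absolutely summable error sequences $(a_{1,i,n})_{n\ge0}$, $(b_{1,i,n})_{n\ge0}$, $(c_{1,i,n})_{n\ge0}$ in $\mathcal H_i$ and $(a_{2,i,n})_{n\ge0}$, $(b_{2,i,n})_{n\ge0}$, $(c_{2,i,n})_{n\ge0}$ in $\mathcal G_i$. With

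$$\beta=\max\Big\{\Big(\sum_{i=1}^m\mu_i^2\Big)^{1/2},\nu_1,\dots,\nu_m\Big\}+\max_{i=1,\dots,m}\|L_i\|,\tag{3.1}$$

choose $\varepsilon\in\,]0,1/(\beta+1)[$ and step sizes $\gamma_n\in[\varepsilon,(1-\varepsilon)/\beta]$. Starting from any $x_{i,0}\in\mathcal H_i$ and $v_{i,0}\in\mathcal G_i$, compute for $n\ge0$ the following lines, each for $i=1,\dots,m$:

$$\left\lfloor\begin{array}{l}
y_{i,n}=x_{i,n}-\gamma_n\big(L_i^*v_{i,n}+B_i(x_{1,n},\dots,x_{m,n})+a_{1,i,n}\big)\\
w_{i,n}=v_{i,n}-\gamma_n\big(C_i^{-1}v_{i,n}-L_ix_{i,n}+a_{2,i,n}\big)\\
p_{i,n}=y_{i,n}+b_{1,i,n}\\
r_{i,n}=J_{\gamma_nA_i^{-1}}w_{i,n}+b_{2,i,n}\\
q_{i,n}=p_{i,n}-\gamma_n\big(L_i^*r_{i,n}+B_i(p_{1,n},\dots,p_{m,n})+c_{1,i,n}\big)\\
s_{i,n}=r_{i,n}-\gamma_n\big(C_i^{-1}r_{i,n}-L_ip_{i,n}+c_{2,i,n}\big)\\
x_{i,n+1}=x_{i,n}-y_{i,n}+q_{i,n}\\
v_{i,n+1}=v_{i,n}-w_{i,n}+s_{i,n}.
\end{array}\right.$$

The next statement is [2, Theorem 3.1]. The uniform monotonicity of $B$ in (ii)(b) is exactly condition (3.2) of that paper.

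**Theorem 3.1.** *If Problem 1.1 admits a primal-dual solution, then the iterates of Algorithm 3.1 have the following properties.*

(i) *For $i=1,\dots,m$,*
$$\sum_{n\ge0}\|x_{i,n}-p_{i,n}\|^2<+\infty\quad\text{and}\quad\sum_{n\ge0}\|v_{i,n}-r_{i,n}\|^2<+\infty.$$

(ii) *For some primal-dual solution $(\overline x,\overline v)$:*

- (a) *$x_{i,n}\rightharpoonup\overline x_i$, $p_{i,n}\rightharpoonup\overline x_i$, $v_{i,n}\rightharpoonup\overline v_i$ and $r_{i,n}\rightharpoonup\overline v_i$ for $i=1,\dots,m$;*
- (b) *if $B,C_1^{-1},\dots,C_m^{-1}$ are uniformly monotone, then all these limits are strong.*

*Proof.* **Step 1: the product space.** As in [2], define on $\mathcal K=\mathcal H\times\mathcal G$

$$\begin{aligned}
\boldsymbol A(x,v)&=\{0\}\times A_1^{-1}v_1\times\dots\times A_m^{-1}v_m,\\
\boldsymbol B(x,v)&=\big(Bx,(C_i^{-1}v_i)_i\big)+\big((L_i^*v_i)_i,(-L_ix_i)_i\big),
\end{aligned}$$

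and put $\boldsymbol M=\boldsymbol A+\boldsymbol B$. The inclusion in (1.1) means $L_i\overline x_i\in A_i^{-1}\overline v_i+C_i^{-1}\overline v_i$, so $\operatorname{zer}\boldsymbol M$ is the set of primal-dual solutions. The two terms of (3.1) are Lipschitz constants for the two terms of $\boldsymbol B$, so $\boldsymbol B$ is $\beta$-Lipschitz continuous.

The operator $\boldsymbol A$ is monotone, and the second term of $\boldsymbol B$ is linear and skew. Hence, for $\boldsymbol u\in\boldsymbol M(x,v)$ and $\boldsymbol u'\in\boldsymbol M(x',v')$,

$$\langle(x,v)-(x',v')|\boldsymbol u-\boldsymbol u'\rangle\ge\langle x-x'|Bx-Bx'\rangle+\sum_{i=1}^m\langle v_i-v_i'|C_i^{-1}v_i-C_i^{-1}v_i'\rangle.\tag{3.2}$$

All $m+1$ terms on the right are nonnegative. In particular, $\boldsymbol M$ is monotone.

By (F1), for $\gamma>0$ the map $J_{\gamma\boldsymbol A}:(x,v)\mapsto\big(x,(J_{\gamma A_i^{-1}}v_i)_i\big)$ is defined everywhere and nonexpansive. Write

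$$\boldsymbol x_n=\big((x_{i,n})_i,(v_{i,n})_i\big),\quad\boldsymbol p_n=\big((p_{i,n})_i,(r_{i,n})_i\big),\quad\boldsymbol a_n=\big((a_{1,i,n})_i,(a_{2,i,n})_i\big),$$

and form $\boldsymbol b_n,\boldsymbol c_n$ in the same way as $\boldsymbol a_n$. The three error sequences are absolutely summable, and the algorithm reads

$$\begin{aligned}
\boldsymbol p_n&=J_{\gamma_n\boldsymbol A}\big(\boldsymbol x_n-\gamma_n(\boldsymbol B\boldsymbol x_n+\boldsymbol a_n)\big)+\boldsymbol b_n,\\
\boldsymbol x_{n+1}&=\boldsymbol p_n+\gamma_n(\boldsymbol B\boldsymbol x_n-\boldsymbol B\boldsymbol p_n+\boldsymbol a_n-\boldsymbol c_n).
\end{aligned}\tag{3.3}$$

**Step 2: one exact iteration.** Consider the set of weak solutions

$$Z=\{\boldsymbol z\in\mathcal K:\ \langle\boldsymbol p-\boldsymbol z|\boldsymbol u\rangle\ge0\ \text{ for all }(\boldsymbol p,\boldsymbol u)\in\operatorname{gra}\boldsymbol M\}.$$

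It contains $\operatorname{zer}\boldsymbol M$ by monotonicity, so it is nonempty. For any $\boldsymbol x\in\mathcal K$ and $0<\gamma\le(1-\varepsilon)/\beta$, put

$$\boldsymbol p=J_{\gamma\boldsymbol A}(\boldsymbol x-\gamma\boldsymbol B\boldsymbol x),\qquad\boldsymbol t=\boldsymbol p+\gamma(\boldsymbol B\boldsymbol x-\boldsymbol B\boldsymbol p).\tag{3.4}$$

Since $\boldsymbol x-\gamma\boldsymbol B\boldsymbol x-\boldsymbol p\in\gamma\boldsymbol A\boldsymbol p$ and $\gamma\beta\le1-\varepsilon$, we have

$$\boldsymbol x-\boldsymbol t\in\gamma\boldsymbol M\boldsymbol p\qquad\text{and}\qquad\|\boldsymbol t-\boldsymbol p\|\le(1-\varepsilon)\|\boldsymbol x-\boldsymbol p\|.\tag{3.5}$$

As $1-(1-\varepsilon)^2\ge\varepsilon$, it follows that, for every $\boldsymbol z\in Z$,

$$\begin{aligned}
\|\boldsymbol x-\boldsymbol z\|^2-\|\boldsymbol t-\boldsymbol z\|^2&=\|\boldsymbol x-\boldsymbol p\|^2-\|\boldsymbol t-\boldsymbol p\|^2+2\langle\boldsymbol p-\boldsymbol z|\boldsymbol x-\boldsymbol t\rangle\\
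&\ge\varepsilon\|\boldsymbol x-\boldsymbol p\|^2.
\end{aligned}\tag{3.6}$$

Now choose $\boldsymbol x=\boldsymbol z$. Then (3.6) forces $\boldsymbol t=\boldsymbol p=\boldsymbol z$, and (3.5) gives $0\in\boldsymbol M\boldsymbol z$. Thus

$$Z=\operatorname{zer}\boldsymbol M.\tag{3.7}$$

**Step 3: proof of (i).** Let $\widetilde{\boldsymbol p}_n$ and $\boldsymbol t_n$ be the points (3.4) for $\boldsymbol x=\boldsymbol x_n$ and $\gamma=\gamma_n$. Subtracting (3.4) from (3.3) gives

$$\|\boldsymbol p_n-\widetilde{\boldsymbol p}_n\|\le\gamma_n\|\boldsymbol a_n\|+\|\boldsymbol b_n\|,\qquad\|\boldsymbol x_{n+1}-\boldsymbol t_n\|\le2\|\boldsymbol p_n-\widetilde{\boldsymbol p}_n\|+\gamma_n\|\boldsymbol a_n-\boldsymbol c_n\|.$$

Since $\gamma_n\le1/\beta$, the numbers $\delta_n=\|\boldsymbol p_n-\widetilde{\boldsymbol p}_n\|+\|\boldsymbol x_{n+1}-\boldsymbol t_n\|$ are summable. Fix $\boldsymbol z\in Z$ and set

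$$E_n=\Big(\|\boldsymbol x_n-\boldsymbol z\|^2+\varepsilon\sum_{k<n}\|\boldsymbol x_k-\boldsymbol p_k\|^2\Big)^{1/2}.$$

Then $E_{n+1}$ is the norm of the vector

$$\big(\boldsymbol x_{n+1}-\boldsymbol z,\ \sqrt\varepsilon(\boldsymbol x_0-\boldsymbol p_0),\dots,\sqrt\varepsilon(\boldsymbol x_n-\boldsymbol p_n)\big)\in\mathcal K^{n+2}.$$

Replacing $\boldsymbol x_{n+1}$ by $\boldsymbol t_n$ and $\boldsymbol p_n$ by $\widetilde{\boldsymbol p}_n$ moves this vector by at most $\delta_n$. By (3.6), the new vector has norm at most $E_n$. Therefore

$$E_{n+1}\le E_n+\delta_n.\tag{3.8}$$

The nonnegative sequence $E_n+\sum_{k\ge n}\delta_k$ is thus nonincreasing, so $(E_n)_{n\ge0}$ converges. In particular $\sum_{k\ge0}\|\boldsymbol x_k-\boldsymbol p_k\|^2<+\infty$, which is (i). The definition of $E_n$ then shows that $\|\boldsymbol x_n-\boldsymbol z\|$ converges, and this holds for every $\boldsymbol z\in Z$.

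**Step 4: proof of (ii)(a).** By Step 3, $(\boldsymbol x_n)_{n\ge0}$ is bounded, $\boldsymbol x_n-\boldsymbol p_n\to0$ and $\boldsymbol x_n-\widetilde{\boldsymbol p}_n\to0$. From (3.5) and $\gamma_n\ge\varepsilon$ we get

$$\boldsymbol u_n:=\frac{\boldsymbol x_n-\boldsymbol t_n}{\gamma_n}\in\boldsymbol M\widetilde{\boldsymbol p}_n,\qquad\|\boldsymbol u_n\|\le\frac2\varepsilon\|\boldsymbol x_n-\widetilde{\boldsymbol p}_n\|\to0.$$

Let $\boldsymbol z$ be a weak cluster point of $(\boldsymbol x_n)_{n\ge0}$, hence of $(\widetilde{\boldsymbol p}_n)_{n\ge0}$, and let $(\boldsymbol p,\boldsymbol u)\in\operatorname{gra}\boldsymbol M$. Passing to the limit along a subsequence in $\langle\boldsymbol p-\widetilde{\boldsymbol p}_n|\boldsymbol u-\boldsymbol u_n\rangle\ge0$ gives $\langle\boldsymbol p-\boldsymbol z|\boldsymbol u\rangle\ge0$. So $\boldsymbol z\in Z$.

If $\boldsymbol z$ and $\boldsymbol z'$ are weak cluster points, Step 3 now shows that

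$$2\langle\boldsymbol x_n|\boldsymbol z-\boldsymbol z'\rangle=\|\boldsymbol x_n-\boldsymbol z'\|^2-\|\boldsymbol x_n-\boldsymbol z\|^2+\|\boldsymbol z\|^2-\|\boldsymbol z'\|^2$$

converges. Hence $\langle\boldsymbol z|\boldsymbol z-\boldsymbol z'\rangle=\langle\boldsymbol z'|\boldsymbol z-\boldsymbol z'\rangle$, that is, $\boldsymbol z=\boldsymbol z'$. By (F2) and (3.7), $\boldsymbol x_n$ converges weakly to some $(\overline x,\overline v)\in\operatorname{zer}\boldsymbol M$, and so does $\boldsymbol p_n$.

**Step 5: proof of (ii)(b).** Apply (3.2) to $\boldsymbol u_n\in\boldsymbol M\widetilde{\boldsymbol p}_n$ and $0\in\boldsymbol M(\overline x,\overline v)$. The left-hand side tends to $0$, because $(\widetilde{\boldsymbol p}_n)_{n\ge0}$ is bounded and $\boldsymbol u_n\to0$. Hence each of the $m+1$ nonnegative terms on the right tends to $0$. By uniform monotonicity and (2.1), the $\mathcal H$-component of $\widetilde{\boldsymbol p}_n$ converges strongly to $\overline x$, and its $\mathcal G_i$-component converges strongly to $\overline v_i$ for each $i$. The same holds for $\boldsymbol x_n$ and $\boldsymbol p_n$, which differ from $\widetilde{\boldsymbol p}_n$ by sequences tending strongly to $0$. ■

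## 4. Comparison with Earlier Proofs and Further Consequences

**Remark 4.1.** The proof is simpler than the one formed by [2] and [4, Theorem 2.5] at three points.

*Cluster points.* In [4], these are identified through three results: the maximality of continuous monotone operators, the sum theorem, and the weak-strong closedness of maximally monotone graphs. The first two can be replaced by Brézis's lemma on Lipschitz perturbations [3, Lemme 2.4], which requires a separate argument with Banach's fixed point theorem. Here the work is done by the substitution $\boldsymbol x=\boldsymbol z$ in (3.6), an inequality needed anyway, and one passage to the limit. This is also the main saving over [5, 8, 9, 13].

*Errors.* In [4], a first recursion gives boundedness. Boundedness then controls the cross terms in a second recursion for squared distances, and the resulting square summability is transferred from the exact residuals to the computed ones. The single recursion (3.8) replaces these three stages. Adding the tail $\sum_{k\ge n}\delta_k$ to obtain a monotone sequence is a standard device for such recursions; see [6] for the general theory.

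*Strong convergence.* In [2], a modulus for $\boldsymbol B$ is built as a constrained infimum of the given moduli, and demiregularity is then invoked through [4]. Step 5 only reuses (3.2), the inequality that proved monotonicity.

**Remark 4.2.** Step 5 treats the $m+1$ terms separately. Thus, in the setting of Theorem 3.1, uniform monotonicity of $B$ alone gives strong convergence of all $x_{i,n}$ and $p_{i,n}$. Uniform monotonicity of a single $C_i^{-1}$ gives strong convergence of the corresponding $v_{i,n}$ and $r_{i,n}$. Componentwise conclusions of this type were obtained for a differently coupled system by Combettes [7, Theorem 2.4].

**Remark 4.3.** Summing (3.8) makes (i) quantitative. For every primal-dual solution $\boldsymbol z$,

$$\Big(\varepsilon\sum_{n\ge0}\|\boldsymbol x_n-\boldsymbol p_n\|^2\Big)^{1/2}\le\|\boldsymbol x_0-\boldsymbol z\|+\sum_{n\ge0}\Big(\frac{4\|\boldsymbol a_n\|+\|\boldsymbol c_n\|}{\beta}+3\|\boldsymbol b_n\|\Big).$$

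**Remark 4.4.** Steps 2–4 do not use the product structure. With the same conditions on step sizes and errors, they apply to (3.3) whenever $\boldsymbol B$ is $\beta$-Lipschitz continuous, $\boldsymbol A+\boldsymbol B$ is monotone and has a zero, and each $J_{\gamma_n\boldsymbol A}$ is single-valued, defined everywhere and nonexpansive. Nonexpansiveness serves only to bound $\delta_n$, so it can be dropped when there are no errors. In particular, the maximality of the sum need not be assumed in [9, Theorem 3].
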